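# Complexity of the intermediate levels of the k-optimality hierarchy for followers with few constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of the $k$th bound in the $k$-optimality hierarchy for bilevel 0-1 programs. The leader and the follower have a fixed number $m$ of constraints, with integer coefficients of absolute value at most $\Delta$. Both ends of the hierarchy can then be computed in time polynomial in $\Delta$ and the input length $L$. For every fixed $k\ge3$, we compute the $k$th bound in time $f(\Delta)L^{O(\Delta^\gamma)}$ with $\gamma=m/\lfloor k/2\rfloor$. Under the Exponential Time Hypothesis, no smaller $\gamma$ is possible, and the optimal exponents for a knapsack follower at levels $k=0,1,2,\ldots$ are

$$0,\ 0,\ 0,\ 1,\ \tfrac12,\ \tfrac12,\ \tfrac13,\ \tfrac13,\ \ldots$$

In this measure the third level is the hardest, and the stronger bounds are cheaper. For knapsack interdiction with $n$ items and unary data, the levels $k\le2$ are polynomially solvable, while every fixed level $k\ge3$ is NP-hard to approximate within any fixed power of $n$.

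## 1 Introduction

We consider the bilevel 0-1 program

$$[\mathrm{BP}]\quad \eta^*=\max\Big\{\alpha_1^Tx+\alpha_2^Ty:\ x\in\mathcal X,\ y\in\arg\max\{\beta^T\hat y:\hat y\in\mathcal P(x)\}\Big\},$$

where $\mathcal P(x)=\{y\in\{0,1\}^n:Ax+By\le d\}$. A reaction $y\in\mathcal P(x)$ is *$k$-optimal* if no point of $\mathcal P(x)$ within Hamming distance $k$ has a larger profit $\beta^Ty$. Let $\mathcal S_k(x)$ be the set of such reactions. The manuscript [1] introduces the relaxations

$$[\mathrm{BP}_k]\quad \eta_k^*=\max\{\alpha_1^Tx+\alpha_2^Ty:\ x\in\mathcal X,\ y\in\mathcal S_k(x)\},$$

which satisfy $\eta_0^*\ge\eta_1^*\ge\dots\ge\eta_n^*=\eta^*$; see also [17].

The formulations of $\mathrm{BP}_k$ in [1] have $O(n^k)$ variables per row, and the higher levels are expected there to be more difficult. The known NP-hardness proofs [1, 3] do not test this expectation, because they use instances in which level $k$ coincides with one end of the hierarchy. In this paper we ask: *when both ends are easy, what does level $k$ cost, and does the cost increase with $k$?* The following assumptions hold until Section 4.

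**Assumption 1.** *All data are integers, $\beta\ge0$, and $\mathcal X=\{x\in\{0,1\}^p:Gx\le d'\}$.*

**Assumption 2.** *The matrices $A,B,G$ have at most $m$ rows, where $m$ is fixed. Their entries have absolute value at most $\Delta$, where $\Delta\ge1$.*

We speak of a *knapsack follower* if $m=1$ and $B,\beta$ are positive. The input length is $L$, and "polynomial" means polynomial in $L$ and $\Delta$.

A *move* is a pair $(T_1,T_2)$ of disjoint sets of items with $1\le|T_1\cup T_2|\le k$. It adds $T_1$ and drops $T_2$, so it is *available* at $y$ if $y=0$ on $T_1$ and $y=1$ on $T_2$. Its *gain* is $\beta(T_1)-\beta(T_2)$. It is *balanced* if the columns of $B$ in $T_1$ and in $T_2$ have the same sum. An instance is *tie-free* if no balanced move has gain zero. For $k\ge2$, put

$$h=\lfloor k/2\rfloor,\qquad F=\min_{1\le i\le h}\big\lfloor i\,(2i\Delta+1)^{m/i}\big\rfloor,\qquad \tau=(2\Delta+1)^m .$$

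**Theorem 1.** *Let $2\le k\le n$.*

(i) *In a tie-free instance, $\bigcup_x\mathcal S_k(x)$ has at most $(n+1)^F$ elements, and $\mathrm{BP}_k$ can be solved in time $(n+1)^F\,\mathrm{poly}(L,\Delta)$.*

(ii) *In any instance, $\mathrm{BP}_k$ can be solved in time $(4k)^\tau(n+1)^F\,\mathrm{poly}(L,\Delta)$.*

For fixed $k$ we have $F=O(\Delta^{m/h})$. Our second result shows that this power of $\Delta$ is optimal under the Exponential Time Hypothesis (ETH).

**Theorem 2.** *Fix $m\ge1$, $k\ge3$ and $\gamma<m/\lfloor k/2\rfloor$. Under ETH, $\mathrm{BP}_k$ cannot be solved in time $f(\Delta)L^{O(\Delta^\gamma)}$ for any function $f$. This holds even for tie-free instances with nonnegative data encoded in unary.*

Let $\gamma_k$ be the infimum of the $\gamma\ge0$ for which such a running time is possible. Our results answer the question as follows:

- Under ETH, $\gamma_k=m/\lfloor k/2\rfloor$ for every $k\ge3$. For a knapsack follower $\gamma_0=\gamma_1=\gamma_2=0$ (Proposition 1), so the exponent has a unique maximum at $k=3$.
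- In tie-free instances, every level $k\ge2\lceil\log_2 2\Delta\rceil$ takes time $n^{O(\log2\Delta)}\mathrm{poly}(L,\Delta)$; take $i=\lceil\log_22\Delta\rceil$ in the definition of $F$. These levels need not be exact, since exchanging $\Delta$ unit items for one item of weight $\Delta$ takes $\Delta+1$ flips.
- For knapsack interdiction, the benchmark of [1], the boundary between easy and hard levels also lies between $k=2$ and $k=3$ (Theorem 3).

We do not determine $\gamma_2$ for $m\ge2$, and we do not claim that the factor $(4k)^\tau$ is optimal.

The closest earlier result is that of Battista and Ralphs [3], who show that the decision version of $\mathrm{BP}_k$ is NP-complete for each fixed $k\ge1$ on general instances. Pseudo-polynomial algorithms for bilevel knapsack problems appear in [6, 7]. With many rows, optimizing over local optima is known to be harder than finding a global optimum; minimum maximal matching in bipartite graphs is an example [18]. For one row, level one is the minimum-cost maximal packing problem [10]. Finding a single local optimum is a different task. Its parameterized complexity is studied in [11], and [14] separates $k=2$ from $k=3$ by the number of improving steps in two-machine scheduling.

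Theorem 1 combines the Sauer–Shelah lemma [15, 16] with a pigeonhole argument of the kind used in [8]. Theorem 2 uses Behrend's convexity idea [4], which has served before in lower bounds for subset sum [2]. It also uses the standard power-sum construction of sets with distinct $h$-fold sums (cf. [5]).

**Notation.** We write $[n]=\{1,\dots,n\}$. The $j$th column of $B$ is $B_j$, and $B(T)$ and $\beta(T)$ are sums over $j\in T$. Item $j$ is *packed* if $y_j=1$. The Euclidean norm is $\|\cdot\|$.

## 2 Algorithms for the bilevel problem with k-optimality

In this section, we first treat the levels that yield to dynamic programming. We then prove Theorem 1.

**Lemma 1.** *The following can be done in polynomial time, uniformly in $k\le n$.*

(i) *List the values of $Ax$ for $x\in\mathcal X$, and find for each of them a decision maximizing $\alpha_1^Tx$.*

(ii) *Given $y$, find for each value of $B(T_1)-B(T_2)$ the largest gain of an available move. In particular, decide whether $y\in\mathcal S_k(x)$.*

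*Proof.* For (i), scan the leader's variables and record the partial sums of $Ax$ and $Gx$. For (ii), scan the items and record the number of flips and the partial sum of signed columns. Both dynamic programs have polynomially many states. ■

Since $\mathcal S_k(x)$ depends only on $Ax$, we only consider the decisions listed in (i).

### 2.1 The cases k ≤ 2 and k = n

**Proposition 1.** *$\mathrm{BP}_0$, $\mathrm{BP}_1$ and $\mathrm{BP}$ can be solved in polynomial time. For a knapsack follower, so can $\mathrm{BP}_2$.*

*Proof.* For BP, use dynamic programming to find, for each value of $By$, a vector that maximizes $(\beta^Ty,\alpha_2^Ty)$ lexicographically. For each $x$, take the lexicographically best of these vectors that is feasible.

For the other problems, enumerate $Ax$ and $By$. This fixes the slack $s=d-Ax-By\ge0$. Level zero imposes no further condition. Level one requires $y_j=1$ whenever $\beta_j>0$ and $B_j\le s$. In both cases, dynamic programming maximizes $\alpha_2^Ty$.

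For a knapsack follower, level two adds the condition that $B_j>s+B_i$ whenever $y_j=0$, $y_i=1$ and $\beta_i<\beta_j$. Scan the items by increasing profit. Record the load, the largest weight packed so far, and the largest packed weight among items of profit strictly below the current one. These numbers suffice to enforce the condition, and they take polynomially many values. ■

The last recursion is similar to the one for knapsacks with two-dimensional precedence orders [12].

### 2.2 General k

To cover ties later, we let an item earn $\beta_j^+$ when it is added and lose $\beta_j^-$ when it is dropped. The gain of a move is then $\beta^+(T_1)-\beta^-(T_2)$. Call a 0-1 vector *stable* if no balanced move available at it has positive gain.

**Lemma 2.** *Suppose that for every balanced move $(T_1,T_2)$, at least one of $(T_1,T_2)$ and $(T_2,T_1)$ has positive gain. Then there are at most $(n+1)^F$ stable vectors, and they can be listed in time $(n+1)^F\,\mathrm{poly}(L,\Delta)$.*

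*Proof.* Let $i$ attain the minimum in the definition of $F$, and let $U$ be any set of $F+1$ items. The number of $i$-element subsets of $U$ is

$$\binom{F+1}{i}\ge\Big(\frac{F+1}{i}\Big)^i>(2i\Delta+1)^m,$$

so two of them have the same column sum. Removing their intersection gives a balanced move inside $U$ with at most $2i\le k$ items. One of its two directions has positive gain, so that direction is available at no stable vector. Hence some 0-1 pattern on $U$ occurs in no stable vector.

The Sauer–Shelah lemma states that a subset of $\{0,1\}^n$ that omits a pattern on every set of $F+1$ coordinates has at most $\sum_{j\le F}\binom nj\le(n+1)^F$ elements. This proves the bound.

Let $Y_j\subseteq\{0,1\}^j$ be the set of stable vectors for the first $j$ items alone. The same bound holds for each $Y_j$, and every member of $Y_{j+1}$ extends a member of $Y_j$. We obtain $Y_{j+1}$ by testing both extensions of each member of $Y_j$ with the recursion of Lemma 1(ii). ■

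*Proof of Theorem 1.* (i) Take $\beta^+=\beta^-=\beta$. Balanced moves preserve feasibility, so every $k$-optimal reaction is stable, whatever $x$ is. List the stable vectors by Lemma 2, and test each of them against each $x$ by Lemma 1.

(ii) Items with the same column form a *type*, and there are at most $\tau$ types. Split each type $a$ into groups of equal profit, with profits $v_{a,1}>v_{a,2}>\cdots$. Order each group by decreasing $\alpha_2$.

Since $k\ge2$, a $k$-optimal reaction packs most profitable items of each type. Permuting a group preserves $k$-optimality. Thus $\mathrm{BP}_k$, if feasible, has an optimal solution $(x,y)$ in which $y$ packs an initial segment of each type. Let $i_a$ be the number of groups of type $a$ that $y$ meets.

We first enumerate the parities of the numbers $i_a$, in at most $2^\tau$ ways. Let $J$ be the set of groups $(a,i)$ with $i\ge2$ and $i\equiv i_a \pmod 2$. Regard $(a,i)\in J$ as an auxiliary item with column $a$ and with

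$$\beta^+_{(a,i)}=v_{a,i-1}>v_{a,i}=\beta^-_{(a,i)}.$$

The gains of a move and of its reverse have a positive sum, so Lemma 2 applies to $J$. Note that $|J|\le n$.

Define $\sigma\in\{0,1\}^J$ by $\sigma_{(a,i)}=1$ if and only if $i_a\ge i$. If $\sigma_{(a,i)}=1$, then $y$ packs an item of group $(a,i)$. If $\sigma_{(a,i)}=0$, then $i_a\le i-2$, so $y$ omits an item of group $(a,i-1)$. Different elements of $J$ refer to different groups. Hence a balanced move available at $\sigma$ yields a balanced move available at $y$ with the same gain, and $\sigma$ is stable. Together with the parities, $\sigma$ determines all $i_a$. We can therefore list at most $2^\tau(n+1)^F$ candidates for $(i_a)_a$.

Next consider the last group that $y$ meets in each type. If it has fewer than $k$ packed items or fewer than $k$ unpacked items, guess the exact number packed. Otherwise, record only that both numbers are at least $k$. There are at most $2k$ options per type.

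These guesses determine the profits of the $k$ worst packed and the $k$ best unpacked items of every type, as far as they exist. So all initial-segment vectors that agree with the guesses and have the same $By$ are $k$-optimal for the same decisions $x$. For each value of $By$, a dynamic program over the types finds such a vector with the largest $\alpha_2^Ty$. We test it against each $x$ by Lemma 1 and keep the best pair that passes. ■

## 3 Lower bounds

In this section, we prove Theorem 2. Fix $D\ge2$. Let $(V,E)$ be the grid with $V=[q]^D$, in which points at distance one are adjacent. The problem $\mathrm{GRID}_D$ gives a relation $R_e\subseteq[N]^2$ for each edge, and asks for an assignment $V\to[N]$ that satisfies all relations. Marx and Sidiropoulos [13] prove that, under ETH, it has no algorithm with running time $f(q)\,|I|^{o(q^{D-1})}$, where $|I|$ is the instance size.

We restate the problem additively. The grid is bipartite, and we list the even endpoint of each edge first. Let $\Theta_u=[N]$ for even vertices $u$, let $\Theta_v=\{(N+1)j:j\in[N]\}$ for odd vertices $v$, and let $\Theta_e=\{i+(N+1)j:(i,j)\in R_e\}$. The instance is satisfiable if and only if there are $\theta_w\in\Theta_w$, for $w\in V\cup E$, with

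$$\theta_u+\theta_v=\theta_e\qquad\forall e=uv\in E.\tag{1}$$

The next two lemmas turn vectors into columns, and columns into a bilevel program.

**Lemma 3.** *Let $\ell_1,\ell_2,\ldots$ be nonzero vectors in $\prod_i\{0,\dots,R_i\}$, called labels, and let $\kappa$ be a positive integer. Put $R=\prod_i(\kappa R_i+1)$. One can compute nonzero columns $a_1,a_2,\ldots\in\mathbb Z_+^m$ with entries at most $R^{1/m}$ such that, for every integer vector $z$ with $\|z\|_1\le\kappa$,*

$$\sum_jz_ja_j=0\quad\Longrightarrow\quad\sum_jz_j\ell_j=0 .$$

*Proof.* Read each label as an integer in mixed radix, with radices $\kappa R_i+1$. This integer is less than $R$. Let the column consist of its $m$ digits in base $\lceil R^{1/m}\rceil$. A relation among the columns gives the same relation among the integers. The $i$th coordinate of $\sum_jz_j\ell_j$ has absolute value less than the $i$th radix. Hence these coordinates vanish one after another, starting from the least significant. ■

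**Lemma 4.** *Fix $k$. Let $B$ have nonzero nonnegative columns, and give each item an integer bonus $c_j$. One can construct a tie-free instance with this matrix $B$, with $\mathcal X=\{0,1\}^p$, a 0-1 matrix $A$, $d\ge0$ and $\beta>0$, such that:*

(i) *if $y\in\mathcal S_k(x)$, then every balanced move available at $y$ has bonus gain $c(T_1)-c(T_2)\le0$;*

(ii) *if every balanced move available at $y$ has negative bonus gain, then $y\in\mathcal S_k(x)$ for some $x$ with $Ax+By=d$.*

*The running time and all numbers are polynomial in $n$, $\Delta$ and $\max_j|c_j|$.*

*Proof.* Let $d=B\mathbf 1$, and let $A$ contain $d_i$ copies of the $i$th unit column. Then for every $y$ there is an $x$ with $Ax+By=d$.

Choose positive integers $\delta_j\le(2n+1)^k$ greedily, so that $\delta_j$ is not a signed sum of fewer than $k$ earlier ones. Put $M=k\max_j|c_j|+1$, $K=k\max_j\delta_j+1$, and

$$\beta_j=K\,(M\,\mathbf 1^TB_j+c_j)+\delta_j .$$

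Every move has $0<|\delta(T_1)-\delta(T_2)|<K$. Hence the instance is tie-free. Also, a balanced move with nonzero bonus gain has a gain of the same sign. This proves (i).

At zero slack, a feasible move has $B(T_1)\le B(T_2)$. If it is not balanced, its gain is negative by the choice of $M$. This proves (ii). ■

**Registers.** A *register* for a finite set $\Theta\subset\mathbb Z$ consists of items with a common column and with bonuses $4\theta+1$ and $4\theta-1$, for $\theta\in\Theta$. It *stores* $\theta\in\Theta$ if its packed items are exactly those with bonus above $4\theta$. Given a function $\lambda$ on $\Theta$, we assign the leader's coefficients $\lambda(\theta)$ and $-\lambda(\theta)$ to the items with bonuses $4\theta+1$ and $4\theta-1$, respectively. We set $\alpha_1=0$ for now. Registers have two properties.

- **(R1)** By Lemma 4(i), a $k$-optimal reaction packs the items of a register in order of decreasing bonus. So either the register stores some $\theta$ and contributes $\lambda(\theta)$ to the leader's objective, or it stores nothing and contributes $0$.
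- **(R2)** Suppose that each register $w$ stores $\theta_w$. Consider an available move that flips $s$ register items and changes the number of packed items in register $w$ by $z_w$. Its bonus gain from these items is at most $4\sum_wz_w\theta_w-s$. Every $z$ with entries in $\{0,\pm1\}$ is realized with equality and $s=\|z\|_1$, by flipping items with bonuses $4\theta_w\pm1$.

### 3.1 k = 3 case

**Proposition 2.** *$\mathrm{GRID}_D$ reduces in polynomial time to tie-free $\mathrm{BP}_3$ with unary data and $\Delta=O(q^{(D+2)/m})$.*

*Proof.* Give $u\in V$ the label $\ell_u=(1,u,\|u\|^2)$, and obtain columns $a_u$ from Lemma 3 with $\kappa=6$. For $e=uv$, put $\ell_e=\ell_u+\ell_v$ and $a_e=a_u+a_v$. For each $w\in V\cup E$, create a register for $\Theta_w$ with column $a_w$ and $\lambda\equiv1$. Apply Lemma 4. We claim that $\eta_3^*\ge|V|+|E|$ if and only if (1) has a solution.

Suppose that $\eta_3^*\ge|V|+|E|$. By (R1), every register $w$ stores a value $\theta_w$ in an optimal solution. Exchanging an item of register $e=uv$ for one item of each of $u$ and $v$ is balanced in both directions. By (R2) and Lemma 4(i),

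$$\pm4(\theta_e-\theta_u-\theta_v)-3\le0 .$$

Thus (1) holds.

Conversely, let the registers store a solution of (1), and consider an available balanced move. By Lemma 3, it also balances the labels. By their first coordinate, there are two cases.

- The move exchanges two items with the same label. They belong to the same register, so $z=0$.
- The move exchanges an item of an edge $uv$ for items of vertices $u',v'$, in either direction. Then $u'+v'=u+v$ and $\|u'\|^2+\|v'\|^2=\|u\|^2+\|v\|^2$. The parallelogram law gives $\|u'-v'\|=1$. A grid edge is determined by its midpoint, so $\{u',v'\}=\{u,v\}$.

In both cases $\sum_wz_w\theta_w=0$, so the bonus gain is negative by (R2). Lemma 4(ii) completes the proof. ■

### 3.2 General k

For $k\ge4$, the columns above have unwanted relations, such as $a_u+a_{vw}=a_{uv}+a_w$ and others that do not follow from (1). We therefore choose register columns with no short relations at all, and check (1) with additional items.

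**Proposition 3.** *For fixed $k\ge4$, $\mathrm{GRID}_D$ reduces in polynomial time to tie-free $\mathrm{BP}_k$ with unary data and $\Delta=O(q^{(Dh+2)/m})$.*

*Proof.* Replace each $\Theta_e$ by $-\Theta_e$, so that (1) becomes

$$\theta_u+\theta_v+\theta_e=0\qquad\forall e=uv\in E.\tag{2}$$

Put $\xi_u=2u$ for $u\in V$, and $\xi_e=u+v$ for $e=uv\in E$. These are distinct points of $[2q]^D$, each with at most one odd coordinate. Let $\iota_w=\sum_i(\xi_w)_i(2q+1)^{i-1}$. Choose a prime $\pi>(2q+1)^D+h$ with $\pi=O(q^D)$. Then the numbers $\iota_w$ are distinct modulo $\pi$. Define the labels

$$\ell_0=(1,0,\dots,0),\qquad \ell_w=\big(0,\ 1,\ \xi_w,\ \|\xi_w\|^2,\ \iota_w^2\bmod\pi,\ \dots,\ \iota_w^h\bmod\pi\big)\quad (w\in V\cup E).$$

Lemma 3 with $\kappa=k^2$ gives columns $a_0$ and $a_w$ with entries $O(q^{(Dh+2)/m})$.

Let $\mu_w$ be the number of equations (2) that contain $\theta_w$, and let $\Lambda=3|E|(N+1)^2+1$. We apply Lemma 4 to the following items:

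- for each $w\in V\cup E$, a register for $\Theta_w$ with column $a_w$ and $\lambda(\theta)=\Lambda-\mu_w\theta$;
- $k-4$ *pads*, with column $a_0$, bonus $0$ and leader's coefficient $\Lambda$;
- for each $e=uv$, a *tester*, with column $a_u+a_v+a_e+(k-4)a_0$, bonus $0$ and leader's coefficient $-\Lambda$.

We claim that $\eta_k^*\ge\Lambda(|V|+|E|+k-4)$ if and only if (2) has a solution.

Suppose that a $k$-optimal reaction reaches this value. The terms $\mu_w\theta_w$ have total absolute value less than $\Lambda$. By (R1), every register stores a value, all pads are packed, and no tester is packed. Moreover,

$$\sum_{e=uv}(\theta_u+\theta_v+\theta_e)=\sum_w\mu_w\theta_w\le0.\tag{3}$$

For $e=uv$, add its tester, drop all pads, and drop the worst packed item of each of $u,v,e$. This is a balanced move with $k$ flips and bonus gain $-4(\theta_u+\theta_v+\theta_e)-3$. By Lemma 4(i) and integrality, every term on the left of (3) is nonnegative. Hence (2) holds.

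Conversely, let the registers store a solution of (2), and pack all pads and no tester. This vector has the required leader's value. Consider an available balanced move that adds $j$ testers. By Lemma 3 it balances the labels, where the label of a tester is the corresponding sum of labels. By the first coordinate, it drops $j(k-4)$ pads. By the second, it drops $3j$ more register items than it adds. It therefore makes at least $jk$ flips, and $j\le1$.

- If $j=0$, the move adds $t$ register items and drops $t$ register items, where $1\le t\le h$. The two multisets of numbers $\iota_w$ have equal power sums of orders $1,\dots,h$ modulo $\pi$. For order one, this holds because $\iota_w$ is linear in $\xi_w$. Since $\pi>h$, Newton's identities show that the multisets are equal. Thus $z=0$, and the bonus gain is at most $-2t$.
- If $j=1$, the move adds the tester of some $e=uv$, drops the pads and three register items, and does nothing else. Let $\xi^1,\xi^2,\xi^3$ be the points of these three registers. Then $\sum_i\xi^i=3\xi_e$ and $\sum_i\|\xi^i\|^2=3\|\xi_e\|^2+2$, which gives
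$$\sum_i(\xi^i-\xi_e)=0,\qquad\sum_i\|\xi^i-\xi_e\|^2=2 .$$
So the three points are $\xi_e$ and $\xi_e\pm\mathbf e$ for a coordinate vector $\mathbf e$. This must be the odd coordinate of $\xi_e$, because no register point has two odd coordinates. Hence the registers are $u,v,e$. By (2) and (R2), the bonus gain is at most $-3$.

Lemma 4(ii) now proves the claim. ■

*Proof of Theorem 2.* We first make the objective nonnegative. Add $C\,\mathbf 1^T(Ax+By)$ to it and $C\,\mathbf 1^Td$ to the target value, where $C=\max_j|\alpha_{2j}|$. A solution that reaches the new target reaches the old one. The solutions supplied by Lemma 4(ii) have zero slack, so they reach the new target. Thus both reductions remain valid.

We may assume $\gamma\ge0$. Since $\gamma h/m<1$, we can fix $D$ with $\gamma(Dh+2)/m<D-1$. In Propositions 2 and 3, $\Delta$ is bounded by a function of $q$, we have $\Delta^\gamma=o(q^{D-1})$, and $L$ is polynomial in $|I|$. An algorithm as in the theorem would solve $\mathrm{GRID}_D$ in time $f'(q)|I|^{o(q^{D-1})}$, contradicting [13]. ■

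The counting bound in Theorem 1(i) has the right order of exponent without any complexity assumption.

**Proposition 4.** *Fix $k\ge2$. For every prime $\pi>h$ and every $N$, there is a tie-free instance with $\Delta=O(\pi^{h/m})$ and $n=2\pi N$ in which $|\bigcup_x\mathcal S_k(x)|\ge(n/2\pi)^\pi$.*

*Proof.* Take $\pi$ registers for $[N]$, with labels $(1,i,i^2\bmod\pi,\dots,i^h\bmod\pi)$ for $0\le i<\pi$. Apply Lemma 3 with $\kappa=k$, and then Lemma 4. By the argument for $j=0$ above, each of the $N^\pi$ choices of stored values satisfies the hypothesis of Lemma 4(ii). ■

## 4 Case study: knapsack interdiction problem

Let $w,\beta,w'$ be positive integer vectors, and let $C_l,C_u$ be positive integers. The $k$th level of the knapsack interdiction problem is

$$[\mathrm{DNeg}_k]\quad\min\{\beta^Ty:\ x\in\{0,1\}^n,\ w'^Tx\le C_u,\ y\in\mathcal S_k(x)\},$$

where $\mathcal P(x)=\{y\in\{0,1\}^n:w^Ty\le C_l,\ x+y\le\mathbf 1\}$. The rows $x+y\le\mathbf 1$ violate Assumption 2, so Theorem 1 does not apply. The top level $\mathrm{DNeg}_n$ is strongly NP-hard and has a polynomial-time approximation scheme [7]. The intermediate levels are much harder to approximate.

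**Theorem 3.** *Let all data be encoded in unary.*

(i) *For $k\le2$, $\mathrm{DNeg}_k$ is solvable in polynomial time, and the convex hull of its feasible set has a linear extended formulation of polynomial size.*

(ii) *For fixed $k\ge3$ and $c>0$, it is NP-hard to approximate $\mathrm{DNeg}_k$ within a factor $n^c$. Also, for some instances with data polynomial in $n$, every linear extended formulation of the convex hull has size $2^{n^{\Omega(1)}}$. Both statements hold even if $x=0$ is the leader's only feasible decision.*

When $x=0$ is the only decision, the top level is a knapsack problem with unary data, which is polynomially solvable. The proof of (ii) rests on the following construction.

**Lemma 5.** *Let $\Gamma$ be a graph on $[\nu]$, and let $3\le k\le r\le\nu$. One can construct a knapsack that has an item for each vertex and a special item, the prize, with the following property. If the profit of the prize exceeds the total profit $\Pi$ of the other items, then the vertex sets packed by the $k$-optimal solutions without the prize are exactly the independent sets of size $r$. The running time, the weights and $\Pi$ are polynomial in $\nu$, uniformly in $k$.*

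*Proof.* Let $g_v=v+2\nu v^2$. For $u\ne v$, the sum $g_u+g_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. Put $N=\sum_vg_v$ and $Z=kN+1$. Each item other than the prize has a *size* and a *remainder*:

| Item | Size | Remainder |
|---|---|---|
| vertex $v$ | 1 | $g_v$ |
| edge $uv$ | 2 | $(k-3)Z+g_u+g_v$ |
| pad ($k-3$ copies) | 0 | $Z$ |
| unit ($N$ copies) | 0 | $1$ |

Let $Q$ be $N+1$ plus the sum of all remainders. The weight of an item is $Q$ times its size plus its remainder. Its profit is $k+1$ times its weight, plus $1$ for an edge item. The prize has weight $(k-1)Q+N+1$, and the capacity is $rQ+(k-3)Z+N$.

Let $y$ be $k$-optimal without the prize. Its total size is at most $r$, and dropping at most $k-1$ items cannot make room for the prize. Suppose that its size is below $r$, or that it packs an edge item. Then dropping at most $k-1$ items leaves size at most $r-k$. The free capacity is then at least $kQ-(Q-N-1)$, and the prize fits. Hence $y$ packs $r$ vertex items and no edge item.

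If a pad is missing, the slack is at least $Z-N\ge N+1$, and dropping $k-1$ vertex items makes room for the prize. So all pads are packed. If two packed vertices are adjacent, exchanging them and the pads for their edge item is a balanced move with $k$ flips and gain $1$. Thus the packed vertices are independent.

Conversely, pack an independent set $S$ of size $r$, all pads, and $N-g(S)$ units. The slack is zero. Any $k-1$ packed items weigh at most $(k-1)Q+N$, so no feasible move adds the prize. A move that decreases the weight has gain at most $-(k+1)+k<0$. So an improving move must be balanced and must add $j\ge1$ edge items.

The remainders sum to less than $Q$, so the sizes balance, and the move drops at least $2j$ vertex items. The numbers $g_v$ and the units change the weight by at most $kN<Z$, so the move drops $j(k-3)$ pads. This gives at least $jk$ flips. Hence $j=1$, and the move exchanges one edge $uv$ for the pads and two vertices $u',v'\in S$. Then $g_u+g_v=g_{u'}+g_{v'}$, so $u,v\in S$, a contradiction. ■

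*Proof of Theorem 3.* (i) Enumerate the load $w^Ty$ and use the scan from Proposition 1. Add the leader's expenditure to the state, and allow a third choice for each item, namely to interdict it. The optimality conditions are imposed only on items that are neither packed nor interdicted. The feasible pairs $(x,y)$ are then the linear images of the source–sink paths in an acyclic network of polynomial size. Its flow polytope is the required extended formulation.

(ii) Set $C_u=1$ and $w'_j=2$ for all $j$, which forces $x=0$. Given an instance of the independent set problem, add $k$ isolated vertices and increase the target size $r$ by $k$. Apply Lemma 5 with prize profit $(\lceil n^c\rceil+1)\Pi$. The optimal value is at most $\Pi$ if an independent set of size $r$ exists, and exceeds $n^c\Pi$ otherwise.

Fiorini et al. [9] give graphs on $\nu_0$ vertices whose stable set polytopes have extension complexity $2^{\Omega(\sqrt{\nu_0})}$. Add $r=\max\{\nu_0,k\}$ isolated vertices to such a graph, and apply Lemma 5 with prize profit $\Pi+1$. The face of $\mathrm{conv}\,\mathcal S_k(0)$ on which the prize is absent projects onto the original stable set polytope. Taking faces and projections does not increase extension complexity, and $n$ is polynomial in $\nu_0$. ■

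The hardness reduction stays polynomial when $k$ equals the number of vertices of the input graph. For large graphs, this level exceeds $2\lceil\log_22\Delta\rceil$. With $x=0$, the instances satisfy Assumptions 1 and 2 for $m=1$. Hence the running time in Theorem 1(i) does not extend to instances with ties, unless every problem in NP can be solved in quasi-polynomial time.
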